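\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb,hyperref}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ran}{{\rm ran}}
\newcommand{\de}{{\rm det}}
\newcommand{\pr}{\noindent{\bf Proof: }}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Sampling, Metric Entropy and Embeddings into $L^1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Batenkov, Friedland and Yomdin showed that in a Hilbert space the number of random linear measurements needed to reconstruct an element of a compact set is bounded by the Kolmogorov entropy of the set. We determine the norms for which this principle is valid. In a $d$-dimensional normed space, the best constant in such an inequality equals the distortion of the space in $L^1$, up to a factor $O(\log^3 d)$. In infinite dimension we consider sets which are approximated at a polynomial rate by a fixed sequence of $d$-dimensional subspaces. Random measurements achieve the metric order of every such set if and only if these subspaces embed into $L^1$ with distortion $d^{o(1)}$. For deterministic measurements and metric orders below $2$, the same criterion holds with $L^2$ in place of $L^1$. The lower bounds allow exact and adaptive measurements, designed for the given set. We also find the exact exponent of randomized sampling in $L^q$ and in the uniform norm, and of deterministic sampling in $L^q$, $q\le 2$.
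\end{abstract}

\maketitle

\section{Introduction}

Let $Q$ be a relatively compact subset of a real Banach space $V$. An element $x\in Q$ can be described approximately either by a string of bits or by the values of several linear functionals. This paper compares the lengths of the two descriptions.

\begin{definition}
Let $M(\e,Q)$ be the least number of closed balls of radius $\e$ whose union contains $Q$. The Kolmogorov entropy of $Q$ is $H(\e,Q)=\log_2M(\e,Q)$.
\end{definition}

An \emph{algorithm with $n$ measurements} evaluates functionals $\lambda_1,\dots,\lambda_n\in V^*$ at $x$, and computes from these exact values a point $\hat x\in V$. It may be adaptive, that is, $\lambda_i$ may depend on $\lambda_1(x),\dots,\lambda_{i-1}(x)$. A randomized algorithm depends in addition on a random parameter, independent of $x$. Whenever probabilities are involved, algorithms are assumed to be jointly measurable.

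\begin{definition}
The sampling entropy $N^\de(\e,Q)$ is the least $n$ for which some deterministic algorithm with $n$ measurements achieves $\|x-\hat x\|\le\e$ for all $x\in Q$. The randomized sampling entropy $N^\ran(\e,Q)$ is the least $n$ for which some randomized algorithm achieves this, for each $x\in Q$, with probability at least $2/3$.
\end{definition}

Batenkov, Friedland and Yomdin \cite{BFY} studied the non-adaptive versions of these quantities. For a Hilbert space $V$, and under an approximation assumption recalled below, they deduced from the Johnson--Lindenstrauss lemma that
\begin{equation}\label{bfy}
N^\ran(6\e,Q)\le C\,H(\e,Q).
\end{equation}
Neither convexity nor regularity of $Q$ is required, so \eqref{bfy} applies to such classes as piecewise smooth or warped functions. The proof, however, depends on the Euclidean norm, whereas the error in approximation theory is just as often measured in $L^1$, in $L^q$ or uniformly. It also depends on randomness, and whether this is necessary is left open in \cite{BFY}.

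We therefore ask: \emph{for which norms does the entropy of a set control the number of measurements, and for which norms must the measurements be random?} The answer is given by the following invariant.

\begin{definition}
For a finite-dimensional normed space $E$ and $p=1,2$, the distortion $c_p(E)$ is the infimum of those $D$ for which some linear map $T:E\to L^p$ satisfies $\|x\|\le\|Tx\|_p\le D\|x\|$ on $E$.
\end{definition}

Our first result identifies the constant which replaces those in \eqref{bfy}.

\begin{theo}\label{fin}
Let $E$ be a normed space of dimension $d\ge2$. The inequality
\begin{equation}\label{ineq}
N^\ran(A_1\e,Q)\le A_2\bigl(1+H(\e,Q)\bigr)\qquad\text{for all bounded }Q\subset E\text{ and }\e>0
\end{equation}
holds with $A_1=18c_1(E)$ and $A_2=16$. Conversely, if \eqref{ineq} holds with some $A_1,A_2\ge1$, then
$$
c_1(E)\le C A_1A_2\log^3d,
$$
where $C$ is an absolute constant.
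\end{theo}

Theorem \ref{fin} concerns a single scale. One could hope that a set whose entropy is small at \emph{all} scales is easy to sample in any norm. To decide this we pass to infinite dimension. Fix uniformly bounded projections $\pi_d$ of $V$ onto nested subspaces $V_d$ with $\dim V_d\le d$, for instance the partial sums of a Schauder basis. As in \cite{BFY}, we consider sets with the following property.

\smallskip

\noindent{\bf Assumption A.} {\it The set $Q$ is bounded, and there are $C,\beta>0$ such that $\|x-\pi_dx\|\le Cd^{-\beta}$ for all $x\in Q$ and all $d$.}

\smallskip

The metric order \cite{KT} and the sampling orders of $Q$ are
$$
h(Q)=\limsup_{\e\to0}\frac{\log^+H(\e,Q)}{\log(1/\e)},\qquad
s^{*}(Q)=\limsup_{\e\to0}\frac{\log^+N^{*}(\e,Q)}{\log(1/\e)},\quad *\in\{\ran,\de\}.
$$
Let $S^*(\rho,\beta)$ be the supremum of $s^*(Q)$ over the sets with $h(Q)\le\rho$ which satisfy Assumption A with the exponent $\beta$. Finally, put
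$$
\gamma_p=\limsup_{d\to\infty}\frac{\log c_p(V_d)}{\log d},\qquad p=1,2.
$$
By John's theorem, and since $L^2$ is isometric to a subspace of $L^1$, we have $0\le\gamma_1\le\gamma_2\le\frac12$. The main result of the paper is the following.

\begin{theo}\label{main}
Let $\rho,\beta>0$. For every $V$ as above,
\begin{equation}\label{mran}
\frac{\rho}{1+\rho}\Bigl(1+\frac{\gamma_1}{\beta}\Bigr)\le S^\ran(\rho,\beta)\le\rho\Bigl(1+\frac{\gamma_1}{\beta}\Bigr),
\end{equation}
where the lower bound is asserted for $\rho<\gamma_1/\beta$. Similarly,
\begin{equation}\label{mdet}
\frac{\rho}{1+\rho/2}\Bigl(1+\frac{\gamma_2}{\beta}\Bigr)\le S^\de(\rho,\beta)\le\rho\Bigl(1+\frac{\gamma_2}{\beta}\Bigr),
\end{equation}
where the lower bound is asserted for $\rho<2\gamma_2/\beta$, and the upper bound for $\rho<2$.
\end{theo}

In their ranges both lower bounds are strictly larger than $\rho$. This gives a complete characterization at the level of orders.

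\begin{corollary}\label{char}
Consider the sets $Q\subset V$ which satisfy Assumption A.

1. The inequality $s^\ran(Q)\le h(Q)$ holds for all of them if and only if the spaces $V_d$ embed into $L^1$ with distortion $d^{o(1)}$.

2. The inequality $s^\de(Q)\le h(Q)$ holds for all of them with $h(Q)<2$ if and only if the spaces $V_d$ embed into $L^2$ with distortion $d^{o(1)}$.
\end{corollary}

If $\gamma_1>0$, then $S^\ran(\rho,\beta)\to\infty$ as $\beta\to0$, however small $\rho$ is. So either the sampling order never exceeds the metric order, or it is not bounded by any function of the metric order. In the latter case $S^\ran(\rho,\beta)/\rho\to1+\gamma_1/\beta$ as $\rho\to0$, and the sampling rates determine $\gamma_1$.

All the upper bounds in this paper are attained by non-adaptive algorithms. In Theorem \ref{fin} and in \eqref{mran} the measurements are independent, and their law depends only on $E$, respectively on $\pi_d$. All the lower bounds hold for adaptive algorithms which know $Q$.

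For the classical norms we compute the exponents exactly in Section \ref{exa}. For example, if $\rho<\min(2,1/\beta)$, then
$$
S^\ran=\rho\ \text{ and }\ S^\de=\rho\,\frac{2+1/\beta}{2+\rho}\quad\text{in }L^1[0,1],\qquad
S^\ran=\rho\,\frac{2+1/\beta}{2+\rho}\quad\text{in }C[0,1].
$$
Thus in $L^1$ the principle of \cite{BFY} holds but requires randomness, and in the uniform norm it fails.

\subsection{Some references}

The closest earlier result is due to Andoni, Krauthgamer and Razenshteyn \cite{AKR}, who build on \cite{AJP}. They prove that if distances in a $d$-dimensional normed space can be estimated within a factor $A$ from sketches of $s$ bits, then the space embeds into $L^1$ with distortion $O(As\log d)$. The idea that an efficient randomized procedure forces an embedding comes from that paper. A sketch, however, has to work for all vectors, while our algorithms have to work only on one known set $Q$. Our task is to find a hard set of \emph{small entropy}: it has to look like $d^{O(1)}$ points at the scale of the error, and to remain small at all finer scales. This is done in Sections \ref{low} and \ref{glue}. We use two properties of the Hellinger distance from \cite{BJKS}, and a subsampling argument in the spirit of Newman's theorem \cite{New}.

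Johnson and Naor \cite{JN} showed that the linear Johnson--Lindenstrauss lemma itself holds only in spaces which are extremely close to Euclidean. By Theorem \ref{fin}, its consequence \eqref{bfy} holds in a much larger class. The direct half of that theorem is a simple application of Indyk's Cauchy projections \cite{Ind}. Entropy is compared with stable nonlinear encoding in \cite{CDPW}. For randomized approximation of convex sets and of $\ell_p$-balls see \cite{Hei,KNU,KNW,KW,Mat} and references therein.

\section{Certificates of distortion}\label{cert}

Below $E$ is a normed space with $\dim E\le d$, where $d\ge2$, and $B_E$ is its unit ball. Unless stated otherwise, $|\cdot|$ is a Euclidean norm on $E$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$, given by John's theorem, and $G$ is the corresponding standard Gaussian vector. The letters $C,c$ denote positive constants which do not depend on $d$, $n$ or $\e$.

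We need the classical dual description of the distortion (compare \cite{LP}), with a bound on the number of vectors involved.

\begin{lemma}\label{wit}
Let $p\in\{1,2\}$ and $D=c_p(E)$. There are probability measures $\nu,\mu$ on the unit sphere of $E$, each supported on at most $17d^4$ points, such that
\begin{equation}\label{dom}
\int|f|^p\,d\nu\le 3D^{-p}\int|f|^p\,d\mu\qquad\text{for all }f\in E^*.
\end{equation}
\end{lemma}

\pr We may assume that $D>1$. In the space of continuous functions on the sphere, the convex cone of finite sums $\sum|f_i|^p$ does not meet the open convex set $\{1<g<D^p\}$. Hence there is a signed measure $\tau=\tau_+-\tau_-\ne0$ which is nonnegative on the cone and negative on this set. This gives $\int|f|^pd\tau_-\le\int|f|^pd\tau_+$ for all $f$, and $D^p\|\tau_+\|\le\|\tau_-\|$. In particular, both parts are nonzero. Normalizing them, we get probability measures $\nu_0,\mu_0$ which satisfy \eqref{dom} without the factor $3$.

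For $p=2$ only the second moments matter, and Carath\'eodory's theorem reduces each support to $d^2+1$ points.

Let $p=1$, and let $\nu$ be the empirical measure of $J=16d^4$ independent samples $u_i$ from $\nu_0$. By symmetrization and contraction \cite{LT},
$$
\E\sup_{\|f\|\le1}\Bigl|\int|f|\,d(\nu-\nu_0)\Bigr|\le\frac4J\,\E\Bigl\|\sum\pm u_i\Bigr\|\le4\sqrt{d/J}=d^{-3/2}.
$$
Fix a sample for which the supremum is at most $d^{-3/2}$, and obtain $\mu_1$ from $\mu_0$ in the same way. Let $\mu_2$ be the uniform measure on an Auerbach basis, so that $\|f\|\le d\int|f|d\mu_2$. Since $D\le\sqrt d$,
$$
\int|f|\,d\nu\le\frac1D\int|f|\,d\mu_1+2d^{-3/2}\|f\|\le\frac1D\int|f|\,d(\mu_1+2\mu_2).
$$
Take $\mu=(\mu_1+2\mu_2)/3$. $\square$

\section{From embeddings to sampling}\label{up}

The next proposition contains the first half of Theorem \ref{fin}.

\begin{proposition}\label{cauchy}
Let $Q\subset E$ be covered by $M$ balls of radius $\e$. Then $n=\lceil8\log(6M)\rceil$ independent random measurements reconstruct each $x\in Q$ with error at most $18c_1(E)\e$, with probability at least $5/6$.
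\end{proposition}

\pr Put $D=2c_1(E)$, and choose $T:E\to\ell_1^k$, for some $k$, with $\|x\|\le\|Tx\|_1\le D\|x\|$. Let $\lambda_1,\dots,\lambda_n$ be independent copies of $\lambda(x)=\sum_j\theta_j(Tx)_j$, where the $\theta_j$ are independent standard Cauchy variables. Thus $\lambda(x)$ is distributed as $\|Tx\|_1\theta_1$. The algorithm returns a center $a$ of the covering for which $|\lambda_i(x)-\lambda_i(a)|\le3D\e$ holds for at least half of the indices $i$, if there is one.

If $\|x-a\|\le\e$, each of these inequalities has probability at least $\P(|\theta_1|\le3)>3/4$. If $\|x-a\|>9D\e$, each has probability at most $\P(|\theta_1|\le1/3)<1/4$. By Hoeffding's inequality, with probability at least $1-Me^{-n/8}\ge5/6$ all centers of the first kind pass the test, and no center of the second kind does. $\square$

\smallskip

For deterministic measurements we use a standard consequence of Gordon's theorem.

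\begin{proposition}\label{gordon}
Let $0<\rho<2$, and let $Q\subset\ell_2^m$ satisfy $H(t,Q)\le(R/t)^\rho$ for all $t>0$. For every $n$ there are $n$ fixed measurements which determine each $x\in Q$ with error at most $C_\rho Rn^{-1/\rho}$.
\end{proposition}

\pr For $\ell>0$ let $U=\{x/|x|:x\in Q-Q,\ |x|\ge\ell\}$. The radial projection is $1/\ell$-Lipschitz outside the ball of radius $\ell$, so $H(t,U)\le2(4R/(t\ell))^\rho$. By Dudley's inequality \cite{LT}, the Gaussian width $w(U)=\E\sup_{u\in U}\langle G,u\rangle$ is at most $C'_\rho(R/\ell)^{\rho/2}$. This is less than $\sqrt n/2$ for $\ell=C_\rho Rn^{-1/\rho}$. For a standard Gaussian $n\times m$ matrix $\Phi$, Gordon's inequality \cite{Gor} gives $\E\inf_{u\in U}|\Phi u|\ge\sqrt n/2-w(U)>0$. So the kernel of some $\Phi$ misses $U$. Any two points of $Q$ with the same image under this $\Phi$ are within distance $\ell$. $\square$

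\medskip

\noindent{\bf Proof of the upper bounds in Theorem \ref{main}.} Let $h(Q)\le\rho<\rho'$ and $d=\lceil\e^{-1/\beta}\rceil$. By Assumption A it suffices to reconstruct $\pi_dx$ with error $O(\e)$, and a measurement of $\pi_dx$ is a measurement of $x$. The projections are uniformly bounded, so $H(t,\pi_dQ)\le(C/t)^{\rho'}$ for all $t$, with centers in $V_d$.

Apply Proposition \ref{cauchy} with the radius $\e/c_1(V_d)$. It uses $O((c_1(V_d)/\e)^{\rho'})$ measurements. If $\rho'<2$, we can also embed $V_d$ into $\ell_2$ and apply Proposition \ref{gordon} with $R=Cc_2(V_d)$. This uses $O((c_2(V_d)/\e)^{\rho'})$ deterministic measurements. Since $c_p(V_d)\le\e^{-\gamma_p/\beta-o(1)}$, it remains to let $\rho'\to\rho$. $\square$

\section{From sampling to embeddings}\label{low}

The randomized lower bounds are obtained in two stages. First we hide a signal of small entropy behind a random perturbation of much smaller norm. Then we replace the perturbation by one which also has small entropy.

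\begin{definition}\label{hide}
Let $z$ and $X$ be independent random vectors in $E$. We say that $X$ hides $z$ from $n$ measurements if every deterministic algorithm with $n$ measurements, applied to $z+X$, returns a point within distance $1/12$ of $z$ with probability at most $3/5$.
\end{definition}

Let $n\le\dim E$. By the Gram--Schmidt process, and after replacing redundant measurements by new ones, we may assume that a deterministic algorithm measures the scalar products with orthonormal vectors $v_1,\dots,v_n$. Here $v_i$ is a function of the previous answers. For a vector of answers $\alpha\in\R^n$, let $\Phi_\alpha:E\to\R^n$ be the map whose rows are the corresponding $v_i$. Given the first $i-1$ answers on the input $u+\sigma G$, the component of $G$ orthogonal to $v_1,\dots,v_{i-1}$ is still standard Gaussian. Hence the answers on this input have the density
\begin{equation}\label{dens}
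\alpha\mapsto g_\sigma(\alpha-\Phi_\alpha u),
\end{equation}
where $g_\sigma$ is the density of $N(0,\sigma^2I_n)$.

\subsection{Cauchy perturbations}

\begin{proposition}\label{noise}
There is an absolute constant $C_0\ge4$ with the following property. Let $n\ge1$, and suppose that
$$
\delta:=C_0\,\frac{n\log^2d}{c_1(E)}\le\frac1{40}.
$$
Then there are random vectors $z,X$ such that $X$ hides $z$ from $n$ measurements, $\P(\|X\|>\delta)\le1/100$, and $z$ takes values in a set $Z$ consisting of $0$ and at most $17d^4$ segments $[u,2u]$ with $\|u\|=1$.
\end{proposition}

\pr Put $D=c_1(E)$, and note that $n\le D\le\dim E$. Take $\nu,\mu$ from Lemma \ref{wit}, and let $y_j$ be the atoms of $\mu$ multiplied by their masses. Then
\begin{equation}\label{dom1}
\sum_j\|y_j\|=1,\qquad\int|f|\,d\nu\le\frac3D\sum_j|f(y_j)|\quad\text{for }f\in E^*.
\end{equation}
Let $\theta_j$ be independent variables with the Cauchy density $\kappa(s)=1/(\pi(1+s^2))$. Put $\sigma=1/d$ and
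$$
Y=\sum_j\theta_jy_j+\sigma G,
$$
and let $Y'$ be an independent copy of $Y$, with coefficients $\theta'_j$. Truncating all the coefficients at the level $Cd^4$ and using Markov's inequality, we get
\begin{equation}\label{size}
\P(\|Y+Y'\|>C\log d)\le1/100.
\end{equation}

Fix a deterministic algorithm, and let $P_x$ be the law of its answers on $x+Y+Y'$. Write $\Delta(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}$ for the squared Hellinger distance. We shall prove that
\begin{equation}\label{key}
\int\!\!\int_\R\Delta(P_0,P_{tu})\,\frac{dt}{t^2}\,d\nu(u)\le\frac{Cn\log d}{D}.
\end{equation}

\smallskip

\noindent{\bf I. Splitting the input.} Run the algorithm on the sum of $x+Y$ and $x'+Y'$, and record the two contributions $a_i=\langle v_i,x+Y\rangle$ and $b_i=\langle v_i,x'+Y'\rangle$ to each answer. Given $\theta,\theta'$, the argument for \eqref{dens} shows that the density of $(a,b)$ is a product of two Gaussian factors. Averaging over $\theta$ and $\theta'$, we find that $(a,b)$ has the density
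$$
p_{x,x'}(a,b)=r_\alpha(a-\Phi_\alpha x)\,r_\alpha(b-\Phi_\alpha x'),\qquad \alpha=a+b,
$$
where $r_\alpha$ is the density of $\Phi_\alpha Y$ for fixed $\alpha$. Put $F(x)=\Delta(p_{0,0},p_{x,-x})$.

As in \cite{BJKS}, the product form has two consequences. First, $p_{0,0}p_{x,-x}=p_{x,0}p_{0,-x}$, so $F(x)=\Delta(p_{x,0},p_{0,-x})$. By the triangle inequality and the symmetry between $a$ and $b$,
\begin{equation}\label{cut}
F(x)\le2\Delta(p_{0,0},p_{x,0})+2\Delta(p_{0,0},p_{-x,0}).
\end{equation}
Second, the inequality between the arithmetic and geometric means gives, pointwise,
$$
\sqrt{p_{0,0}\,p_{x,0}}+\sqrt{p_{0,-x}\,p_{x,-x}}\ge2\sqrt{p_{0,0}\,p_{x,-x}}.
$$
We integrate this and use that $P_x$ is the law of $a+b$ under $p_{x,0}$. It follows that
\begin{equation}\label{pyth}
\Delta(P_0,P_x)\le\Delta(p_{0,0},p_{x,0})\le2F(x).
\end{equation}

\smallskip

\noindent{\bf II. The algorithm defines an $L^1$-seminorm.} In the coordinates $(\alpha,a)$ we have $\sqrt{p_{x,-x}}=k_\alpha(a-\Phi_\alpha x)$, where $k_\alpha(a)=\sqrt{r_\alpha(a)r_\alpha(\alpha-a)}$. By Plancherel's theorem for the unitary Fourier transform in $a$,
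$$
F(x)=2\int\!\!\int|\widehat{k_\alpha}(\xi)|^2\bigl(1-\cos\langle\xi,\Phi_\alpha x\rangle\bigr)\,d\xi\,d\alpha=2\int_{E^*}(1-\cos f(x))\,d\Pi(f),
$$
where $\Pi$ is a probability measure which does not depend on $x$. Therefore
$$
\|x\|_\Pi:=\int_\R F(tx)\,\frac{dt}{t^2}=2\pi\int_{E^*}|f(x)|\,d\Pi(f).
$$
Integrating \eqref{dom1} with respect to $\Pi$ gives
\begin{equation}\label{comp}
\int\|u\|_\Pi\,d\nu(u)\le\frac3D\sum_j\|y_j\|_\Pi.
\end{equation}

\smallskip

\noindent{\bf III. The seminorm is bounded by the information.} Take $x=x'=0$ and write $p=p_{0,0}$. Fix $j$, and let $q_s$ be the density of $(a,b)$ given $\theta_j=s$. Then
$$
p=\int\kappa(s)q_s\,ds,\qquad p^t:=p_{ty_j,0}=\int\kappa(s-t)q_s\,ds.
$$
Let $I_j$ be the mutual information of $\theta_j$ and $(a,b)$. The Kullback--Leibler divergence dominates $\Delta$, so $\int\kappa(s)\Delta(q_s,p)\,ds\le I_j$.

For $|t|\ge1$ we use the convexity of $\Delta$ and the bounds $t^{-2}\le2\pi\kappa(t)$ and $\kappa*\kappa\le2\kappa$. They give
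$$
\int_{|t|\ge1}\Delta(p^t,p)\,\frac{dt}{t^2}\le2\pi\int(\kappa*\kappa)(s)\,\Delta(q_s,p)\,ds\le4\pi I_j.
$$
For $|t|\le1$ we have $|\kappa(s-t)-\kappa(s)|\le2|t|\kappa(s)$, because $|(\log\kappa)'|\le1$. Also $p^t-p=\int(\kappa(s-t)-\kappa(s))(q_s-p)\,ds$ and $\int\kappa(s)(\sqrt{q_s}+\sqrt p)^2ds\le4p$. By the Cauchy--Schwarz inequality, pointwise in $(a,b)$,
$$
\bigl(\sqrt{p^t}-\sqrt p\bigr)^2\le\frac{(p^t-p)^2}{p}\le16t^2\int\kappa(s)\bigl(\sqrt{q_s}-\sqrt p\bigr)^2ds.
$$
Thus $\Delta(p^t,p)\le16t^2I_j$. Together with \eqref{cut}, the two estimates give $\|y_j\|_\Pi\le CI_j$.

The $\theta_j$ are independent, so $\sum_jI_j$ is at most the mutual information of $(\theta,\theta')$ and $(a,b)$. This in turn is at most the mean divergence of the conditional law of $(a,b)$ from any fixed law. Take for the fixed law the product of $2n$ Cauchy laws. The conditional density is at most $\sigma^{-2n}$, and $|a_i|\le|Y|$, $|b_i|\le|Y'|$. Hence
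$$
\sum_jI_j\le2n\Bigl(\log\frac\pi\sigma+\E\log(1+|Y|^2)\Bigr)\le Cn\log d.
$$
In the last step we used $|Y|\le\sqrt d\max_j|\theta_j|+\sigma|G|$ and $\P(\max_j|\theta_j|>t)\le17d^4/t$. Now \eqref{key} follows from \eqref{pyth} and \eqref{comp}.

\smallskip

\noindent{\bf IV. The signal.} Put $L=cD/(n\log d)$ and $X=(Y+Y')/L$. Let $z=0$ with probability $1/2$. Otherwise let $z=tu$, where $u$ has the law $\nu$ and $t$ is independent and uniform on $[1,2]$. An algorithm applied to $z+X$ can be viewed as an algorithm applied to $Lz+Y+Y'$. By \eqref{key}, the mean of $\Delta(P_0,P_{Ltu})$ over $t,u$ is at most $4L\cdot Cn\log d/D$, which is at most $1/100$ for small $c$. The total variation distance does not exceed $\sqrt\Delta$. So no algorithm decides whether $z=0$ with probability greater than $\frac12+\frac1{20}$. A point within $1/12$ of $z$ decides this, and hence $X$ hides $z$. The bound on $\|X\|$ follows from \eqref{size}. $\square$

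\subsection{Reducing the entropy of a perturbation}

The perturbation just constructed has full dimension. The next proposition shows that $n$ measurements cannot tell it from one which is described by about $n$ numbers of moderate precision.

\begin{proposition}\label{cheap}
Let $n\le\dim E$ and $0<r\le\delta\le1/40$. Suppose that $X$ hides $z$ from $n$ measurements, that $z$ takes values in $Z$, and that $\P(\|X\|>\delta)\le1/100$. Then there is a finite set $W\subset\delta B_E$ with $\log|W|\le Cn\log(d/r)$ such that
$$
N^\ran\bigl(1/40,\ Z+W+rB_E\bigr)>n.
$$
\end{proposition}

\pr Let $X_0$ be $X$ conditioned on $\|X\|\le\delta$, so that $|X_0|\le\sqrt d$. Put $\sigma=r/(10\sqrt d)$. Then $\P(\|\sigma G\|>r)\le1/100$.

Consider the functions $w\mapsto g_\sigma(\alpha-\Phi w)$ on the ball $|w|\le\sqrt d$, where $\alpha\in[-2\sqrt d,2\sqrt d]^n$ and $\Phi$ has $n$ orthonormal rows. They take values in $[0,\sigma^{-n}]$. They depend on at most $n(d+1)$ parameters, each bounded by $2\sqrt d$, with a Lipschitz constant at most $2\sqrt d\,\sigma^{-n-1}$. Put $\eta=10^{-2}(4\sqrt d)^{-n}$. The family has a uniform $\eta/3$-net of cardinality at most $\exp(Cn^2d\log(d/r))$. Take
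$$
J=\bigl\lceil C\sigma^{-2n}\eta^{-2}n^2d\log(d/r)\bigr\rceil
$$
independent samples $w_i$ of $X_0$. By Hoeffding's inequality and a union bound over the net, they can be chosen so that
\begin{equation}\label{unif}
\Bigl|\frac1J\sum_ig_\sigma(\alpha-\Phi w_i)-\E g_\sigma(\alpha-\Phi X_0)\Bigr|\le\eta\qquad\text{for all }\alpha,\Phi\text{ as above}.
\end{equation}
Let $W=\{w_i\}$, and let $X_1=w_i$ with a uniformly random index $i$. We have $\log J\le Cn\log(d/r)$.

Fix any deterministic algorithm. By \eqref{dens}, and by \eqref{unif} with $\Phi=\Phi_\alpha$, the densities of its answers on $X_0+\sigma G$ and on $X_1+\sigma G$ differ by at most $\eta$ on the cube $[-2\sqrt d,2\sqrt d]^n$. Outside the cube each law has mass at most $\P(|\sigma G|>\sqrt d)\le10^{-3}$. So the two laws are within $1/100$ in total variation. The same holds for the inputs $x+X_0+\sigma G$ and $x+X_1+\sigma G$, because a fixed shift $x$ can be made a part of the algorithm.

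Suppose that a randomized algorithm with $n$ measurements reconstructs $Z+W+rB_E$ with error $1/40$. On the input $z+X_1+\sigma G$ it returns a point within $3/40<1/12$ of $z$ with probability at least $\frac23-\frac1{100}$. On the input $z+X+\sigma G$ it then does so with probability at least $\frac23-\frac3{100}>\frac35$. Fixing suitable values of $G$ and of the random parameter, we obtain a deterministic algorithm which contradicts Definition \ref{hide}. $\square$

\medskip

Propositions \ref{noise} and \ref{cheap} together give the following. If $\delta=C_0n\log^2d/c_1(E)\le1/40$ and $r\le\delta$, then the set $K=Z+W+rB_E\subset3B_E$ satisfies
\begin{equation}\label{hard}
N^\ran(1/40,K)>n,\qquad 1+H(3\delta,K)\le C_1\log d,\qquad H(2r,K)\le Cn\log(d/r).
\end{equation}
For the second bound we used $K\subset Z+2\delta B_E$ and $\delta\ge d^{-1/2}$.

\medskip

\noindent{\bf Completion of the proof of Theorem \ref{fin}.} Assume \eqref{ineq}, and take $n=\lceil C_1A_2\log d\rceil$. If $\delta\le1/40$, then \eqref{hard} with $r=\delta$ gives $N^\ran(3A_1\delta,K)\le n<N^\ran(1/40,K)$. So in all cases $3A_1\delta>1/40$. This means that $c_1(E)\le120C_0A_1n\log^2d$. $\square$

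\section{Hard sets of a given metric order}\label{glue}

We now assemble finite-dimensional hard sets into one subset of $V$. Given $\rho,\beta,s>0$, we write in all the lower bounds below
\begin{equation}\label{par}
\e=d^{-\beta},\qquad n=\lceil\e^{-s}\rceil,\qquad r=d^{-1-1/\rho}.
\end{equation}

\begin{lemma}\label{union}
Let $*\in\{\ran,\de\}$. Suppose that along a sequence $d\to\infty$ there are sets $K\subset3B_{V_d}$ and numbers $\delta\in(0,1]$ such that $N^*(1/40,K)>n$ in $V_d$, and
$$
H(3\delta,K)\le\e^{-\rho}d^{o(1)},\qquad H(2r,K)\le nd^{o(1)},\qquad n\le(\e\delta)^{-\rho}d^{o(1)}.
$$
Then $S^*(\rho,\beta)\ge s$.
\end{lemma}

\pr Pass to a subsequence $d_j\ge2^j$, and let $Q=\bigcup_j\e_jK_j$. For $x\in\e_jK_j$ the norm $\|x-\pi_dx\|$ vanishes if $d\ge d_j$, and is at most $C\e_j\le Cd^{-\beta}$ otherwise. So Assumption A holds. An algorithm for $Q$, followed by $\pi_{d_j}$, gives an algorithm for $\e_jK_j$ in $V_{d_j}$. Hence $N^*(c\e_j,Q)>\e_j^{-s}$, and $s^*(Q)\ge s$.

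Next we bound $H(t,\e K)$. It vanishes for $t\ge3\e$. For $3\e\delta\le t<3\e$ it is at most $(3/t)^\rho d^{o(1)}$, by the first hypothesis. For $2\e r\le t<3\e\delta$ the other two hypotheses give the same bound. In both ranges $d\le(3/t)^{1/\beta}$. For $t<2\e r$, a comparison of volumes gives the bound $d\log_2(9/t)\le(2/t)^\rho\log_2(9/t)$.

So for each $\rho'>\rho$ we have $H(t,\e_jK_j)\le Ct^{-\rho'}$ for all $t<1$ and all large $j$. The finitely many remaining pieces are finite-dimensional, and satisfy such a bound as well. Only $O(\log(2/t))$ pieces are not contained in $tB_V$. Therefore $h(Q)\le\rho$. $\square$

\medskip

\noindent{\bf Proof of the lower bound in \eqref{mran}.} Take a sequence of $d$ with $c_1(V_d)=d^{\gamma_1+o(1)}$, and let $s=\rho(1+\gamma_1/\beta)/(1+\rho)$. The number $\delta$ of Proposition \ref{noise} is
$$
\delta=\e^{\gamma_1/\beta-s}d^{o(1)}=\e^{s/\rho-1}d^{o(1)}.
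$$
Since $\rho<\gamma_1/\beta$, we have $s>\rho$, and so $\delta\to0$. Also $n=(\e\delta)^{-\rho}d^{o(1)}$ and $r\le\delta$. By \eqref{hard}, Lemma \ref{union} applies. $\square$

\medskip

\noindent{\bf Proof of the lower bound in \eqref{mdet}.} Take a sequence of $d$ with $D=c_2(V_d)=d^{\gamma_2+o(1)}$. Let $s=\rho(1+\gamma_2/\beta)/(1+\rho/2)$ and $\delta=\sqrt{3n}/D$. Again $s>\rho$ and $\delta=\e^{s/\rho-1}d^{o(1)}\to0$.

Let $\nu,\mu$ be given by Lemma \ref{wit} with $p=2$, and let $y_j$ be the atoms of $\mu$. Let $W$ consist of the sums $\sum t_jy_j$ with $\sum|t_j|\le\delta$ and with at most $n+1$ nonzero terms. Put
$$
K=\{0\}\cup({\rm supp}\,\nu-W).
$$
Then $H(3\delta,K)\le C\log d$ and $H(2r,K)\le Cn\log(d/r)$.

Consider a deterministic algorithm, and let $\Phi:V_d\to\R^n$ be formed by the measurements it makes on the input $0$. Put $\Sigma=\int\Phi y\otimes\Phi y\,d\mu(y)$. A comparison of support functions shows that the convex hull of the points $\pm\Phi y_j$ contains the ellipsoid $\Sigma^{1/2}B_2^n$. By \eqref{dom},
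$$
\int\Phi u\otimes\Phi u\,d\nu(u)\le3D^{-2}\Sigma.
$$
So $\Phi u$ lies in the range of $\Sigma$ for $u\in{\rm supp}\,\nu$, and $\int|\Sigma^{-1/2}\Phi u|^2d\nu(u)\le\delta^2$. Thus for some such $u$ the point $\Phi u$ lies in the convex hull of the points $\pm\delta\Phi y_j$. By Carath\'eodory's theorem, $\Phi u=\Phi w$ with $w\in W$.

The algorithm receives the same answers on $0$ and on $u-w\in K$, while $\|u-w\|\ge1-\delta$. Hence $N^\de(1/40,K)>n$, and Lemma \ref{union} applies. The proof of Theorem \ref{main} is complete. $\square$

\section{Main Examples}\label{exa}

\subsection{Lebesgue norms and the uniform norm}

Let $V=L^q[0,1]$, $1\le q<\infty$, with the Haar basis, or let $V=C[0,1]$ with the Faber--Schauder basis, in which case we put $q=\infty$. Then $V_d$ is isometric to $\ell_q^d$. In this subsection $|\cdot|$ is the standard Euclidean norm, and
$$
\gamma=\Bigl|\frac12-\frac1q\Bigr|.
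$$
Measuring all the coordinates of $\pi_dx$ gives the order $1/\beta$, so the range of interest is $\rho<1/\beta$.

\begin{theo}\label{lq}
Let $0<\rho<1/\beta$. Then
$$
S^\ran(\rho,\beta)=\rho\quad\text{for }1\le q\le2,\qquad
S^\ran(\rho,\beta)=\rho+\frac{\rho\gamma}{1+\rho/2}\Bigl(\frac1\beta-\rho\Bigr)\quad\text{for }2<q\le\infty.
$$
If in addition $\rho<2$, then
$$
S^\de(\rho,\beta)=\rho+\frac{\rho\gamma}{1+\rho\gamma}\Bigl(\frac1\beta-\rho\Bigr)\quad\text{for }1\le q\le2.
$$
\end{theo}

\pr The last two expressions are the solutions $s$ of the equations
\begin{equation}\label{eqs}
s\Bigl(\frac1\rho+\frac12\Bigr)=1+\frac\gamma\beta+\frac\rho q
\qquad\text{and}\qquad
s\Bigl(\frac1\rho+\gamma\Bigr)=1+\frac\gamma\beta,
\end{equation}
respectively. All the expressions are continuous in $\rho$. So in the upper bounds we may assume, as in Section \ref{up}, that $Q\subset\ell_q^d$ with $d=\lceil\e^{-1/\beta}\rceil$, and that $H(t,Q)\le(C/t)^\rho$ for all $t$.

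\smallskip

\noindent{\bf I. Randomized upper bound.} For $q\le2$ the space $\ell_q^d$ is isometric to a subspace of $L^1$, and \eqref{mran} applies. For $q>2$ we combine a two-stage scheme, as in \cite{Hei}, with the Gaussian estimator of \cite{Mat} and the selection rule of \cite{Yat}.

Let $s$ be larger than the solution of the first equation in \eqref{eqs}, and let $n=\lceil\e^{-s}\rceil$. The set $Q$ is covered by $2^n$ Euclidean balls of radius $Cd^\gamma n^{-1/\rho}$. By Proposition \ref{cauchy} in $\ell_2^d$, $O(n)$ measurements give, with probability at least $5/6$, a point $x_1$ with
$$
|x-x_1|\le R:=Cd^\gamma n^{-1/\rho}.
$$
Measure also $\langle G_i,x\rangle$ for $n$ independent standard Gaussian vectors $G_i$, and put
$$
x_2=x_1+\frac1n\sum_i\langle G_i,x-x_1\rangle G_i.
$$
By Bernstein's inequality, for fixed $x_1$ as above, a fixed vector $\varphi$ and $t\le n$, we have $|\langle\varphi,x_2-x\rangle|\le CR|\varphi|\sqrt{t/n}$ with probability at least $1-2e^{-t}$.

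Cover $Q$ by $2^k$ balls of radius $\e$ in $\ell_q^d$, where $k=\lceil C\e^{-\rho}\rceil=o(n)$. For each pair of centers choose a norming functional $\varphi$ of their difference, so that $\|\varphi\|_{q'}=1$. Write $\varphi=\varphi'+\varphi''$, where $\varphi'$ keeps the $k$ entries of largest modulus. Then $\|\varphi'\|_1\le k^{1/q}$ and $|\varphi''|\le k^{1/q-1/2}$. Apply Bernstein's inequality to the $d$ coordinate vectors with $t=C\log d$, and to the at most $4^k$ vectors $\varphi''$ with $t=Ck$. With probability at least $5/6$, all the chosen functionals satisfy
$$
|\langle\varphi,x_2-x\rangle|\le CRk^{1/q}\sqrt{\frac{\log d}{n}}\le\e.
$$
The last inequality holds for small $\e$ by the choice of $s$. Return the center $a$ which minimizes $\max_\varphi|\langle\varphi,x_2-a\rangle|$. For a center $a_0$ within $\e$ of $x$ this maximum is at most $2\e$. Hence $\|a-a_0\|_q\le4\e$, and $\|a-x\|_q\le5\e$.

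\smallskip

\noindent{\bf II. Randomized lower bound.} We use the notation \eqref{par}, and construct a hidden signal by the method of \cite{ACD}. Let $k=\lceil\e^{-\rho}\rceil$, let $b\ge100$, and suppose that $n\le m:=kb\le d$. Split the coordinates of $E=\ell_q^m$ into $k$ blocks of length $b$. The blocks of $z$ are independent. Each is zero with probability $1/2$, and otherwise has a single entry $\zeta=k^{-1/q}$ at a uniformly random position. Let $X=\sigma G$, with $\sigma=100\zeta\sqrt{n/m}$.

Fix an algorithm with orthonormal vectors $v_i$. For a coordinate $l$, let $P_l$ be the law of the answers given $z_l=\zeta$, and let $P_l^0$ be their law given that the block of $l$ is zero. By convexity and \eqref{dens}, the divergence of $P_l^0$ from $P_l$ is at most
$$
\frac{\zeta^2}{2\sigma^2}\,\E\Bigl(\sum_iv_i(l)^2\Bigm|\text{the block of }l\text{ is zero}\Bigr)\le\frac{\zeta^2}{\sigma^2}\,\E\sum_iv_i(l)^2.
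$$
The mean of the right side over $l$ is $10^{-4}$. By Pinsker's inequality, the mean total variation distance between $P_l^0$ and $P_l$ is at most $1/100$.

Call a block \emph{found} if $z$ is nonzero at the position where the output is largest in that block. The expected number of found blocks is at most $\frac k2(\frac1b+\frac1{100})\le\frac k{100}$. If the output is within $1/12$ of $z$, then at most $k/6$ of its coordinates have an error of $\zeta/2$ or more. So all but $k/6$ of the nonzero blocks are found. With probability tending to $1$ there are at least $k/3$ nonzero blocks. By Markov's inequality, $X$ therefore hides $z$ for large $d$.

Moreover, $\P(\|X\|_q>\delta)\le1/100$ for $\delta=Cb^{1/q}\sqrt{n\log d/m}\ge r$. If $\delta\to0$, then Proposition \ref{cheap} gives a set $K$ with $N^\ran(1/40,K)>n$,
$$
H(3\delta,K)\le k\log_2(b+1),\qquad H(2r,K)\le C(k+n)\log d.
$$
For $q>2$ take $b=\lfloor d/k\rfloor$, and let $s$ solve the first equation in \eqref{eqs}. Then $\rho<s<1/\beta$ and $\delta=\e^{s/\rho-1}d^{o(1)}\to0$, so Lemma \ref{union} applies.

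For $q\le2$ take $b=100$ and any $s<\rho$. Then $\delta\to0$, and $K$ has dimension at most $100k$. Hence $H(t,\e K)\le Ct^{-\rho}\log(9/t)$ for $t<3\e$. The union in the proof of Lemma \ref{union} then has metric order at most $\rho$ and sampling order at least $s$.

\smallskip

\noindent{\bf III. Deterministic upper bound.} Let $q\le2$. By Sch\"utt's theorem \cite{Sch}, for every $k\ge1$ the unit ball of $\ell_q^d$ is covered by $2^k$ Euclidean balls of radius $C(k^{-1}\log d)^\gamma$. So $Q$ is covered by $4^k$ Euclidean balls of radius $Ck^{-1/\rho-\gamma}\log^\gamma d$. Apply Proposition \ref{gordon} with the exponent $(1/\rho+\gamma)^{-1}<2$. Since $\|\cdot\|_q\le d^\gamma|\cdot|$, the error with $n$ measurements is at most $Cd^\gamma n^{-1/\rho-\gamma}\log^\gamma d$. This is less than $\e$ for small $\e$ if $n=\lceil\e^{-s}\rceil$ and $s$ exceeds the solution of the second equation in \eqref{eqs}.

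\smallskip

\noindent{\bf IV. Deterministic lower bound.} Let $s$ solve that equation, and use \eqref{par}. For $q=2$ apply Lemma \ref{union} with $\delta=1$ to the unit ball of an $(n+1)$-dimensional subspace.

For $q<2$ let $d$ be a power of $2$, and put $n_1=\lceil Cn\log d\rceil$ and $\delta=\sqrt2\,(n_1/d)^\gamma$. Then $\delta=\e^{s/\rho-1}d^{o(1)}\to0$. Let $Z$ consist of the rows of a Hadamard matrix multiplied by $d^{-1/q}$. Let $W$ consist of the vectors with $\|w\|_q\le\delta$ and at most $n_1$ nonzero entries. The set $K=\{0\}\cup(Z-W)$ satisfies the entropy hypotheses of Lemma \ref{union}. As in Section \ref{glue}, it remains to show that $Z-W$ meets the kernel of every $n\times d$ matrix $\Phi$ with orthonormal rows.

Let $\varphi_i$ be the columns of $\Phi$. Form a set $I$ by selecting each index independently, with probability $p_i=\min\{1,C(|\varphi_i|^2+n/d)\log d\}$. By the matrix Bernstein inequality \cite{Tro}, there is an outcome with $|I|\le n_1$ and
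$$
A:=\sum_{i\in I}p_i^{-1}\varphi_i\otimes\varphi_i\ge\tfrac12I_n.
$$
By averaging, some row $u$ of the Hadamard matrix has $|\Phi u|^2\le n$. Put $w_i=p_i^{-1}\langle\varphi_i,A^{-1}\Phi u\rangle$ for $i\in I$, and $w_i=0$ otherwise. Then $\Phi w=\Phi u$ and
$$
|w|^2\le\frac dn\langle A^{-1}\Phi u,\Phi u\rangle\le2d.
$$
So $\|w\|_q\le n_1^\gamma\sqrt{2d}$, and $d^{-1/q}(u-w)$ is the required point. $\square$

\smallskip

For $q=1$ the exact value of $S^\de$ coincides with the lower bound in \eqref{mdet}.

\subsection{The Kantorovich norm}

Let $V$ be the completion of the space of signed measures of total mass zero on $[0,1]^k$, in the norm $\sup\{\int f\,d\mu:{\rm Lip}(f)\le1\}$. Let $\pi_d$ be the adjoint of multilinear interpolation on the finest dyadic grid with at most $d$ nodes. These projections are uniformly bounded, and every set of measures of uniformly bounded variation satisfies Assumption A with $\beta=1/k$. By \cite{Cha,IT}, $c_1(V_d)=O(\log d)$.

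Corollary \ref{char} therefore applies to every family of probability measures on the cube, after subtraction of a fixed one. If the family has metric order $\rho$ in the Wasserstein distance $W_1$, then $\e^{-\rho-o(1)}$ random integrals of Lipschitz functions reconstruct each of its members with error $\e$.

\subsection{The trace norm}

Let $V$ be the trace class, and let $\pi_d$ keep the upper left $k\times k$ corner of a matrix, where $k=\lfloor\sqrt d\rfloor$. The Hilbert--Schmidt norm shows that $c_2(V_d)\le\sqrt k$. By a theorem of Pisier \cite{Pis} (see also \cite{AKR}), $c_1(V_d)\ge c\sqrt k$. So $\gamma_1=\gamma_2=1/4$. Here the principle of \cite{BFY} fails, although $V$ has cotype $2$, as $L^1$ does. Moreover, $S^\de/S^\ran\to1$ as $\rho\to0$, whereas in $L^1$ this ratio tends to $1+1/(2\beta)$.

\section{Some questions and comments}

1. We do not know the best factor that can replace $\log^3d$ in Theorem \ref{fin}. In particular, we have not characterized the Banach spaces in which \eqref{ineq} holds with constants independent of the dimension. The example in \cite{JN} suggests that their distortions in $L^1$ need not be bounded.

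\smallskip

2. The two bounds in \eqref{mran} differ by the factor $1+\rho$. The values in Theorem \ref{lq} for $q>2$ lie strictly between them. Which further invariant of the spaces $V_d$ determines $S^\ran(\rho,\beta)$ for every $\rho$?

\smallskip

3. Adaptivity changes neither the criteria of Corollary \ref{char} nor the exponents of Theorem \ref{lq}. Can it change $S^\ran(\rho,\beta)$ in some other space?

\end{document}
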